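\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mx}[1]{\lvert #1\rvert_\infty}
\newcommand{\op}[1]{\lVert #1\rVert_{L_1}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Convergence Proof for Joint Nonparametric\\ Precision Matrix Estimation with Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the joint nonparametric estimator of Geng, Kolar and Koyejo, which estimates a precision matrix perturbed by an observed confounder. Their main theorem gives the elementwise rate $n^{-2/5}\sqrt{\log p}$. Its proof rests on a uniform deviation bound for a kernel covariance estimator, for which it refers to other work. We give a short, self-contained proof that needs no such bound. Each local covariance estimate is compared with the true covariance at the center of mass of its kernel window. The linear term of the bias then vanishes exactly, and one Chernoff bound handles the bias, the noise and the random denominator together. The proof covers all sample sizes, dimensions and confidence levels, and it removes two hypotheses and one error term from the theorem. It is also valid at the boundary of the support, where the uniform bound fails.
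\end{abstract}

\section{INTRODUCTION}

A Gaussian graphical model is read off from a precision matrix, and in many applications that matrix is distorted by a nuisance variable. Head motion in functional brain imaging is one example. Geng, Kolar and Koyejo \cite{GKK} introduced a joint nonparametric estimator (JNE) for this situation. Their Theorem~1 states that, from $n$ observations in dimension $p$, JNE recovers the unconfounded precision matrix with elementwise error $O(n^{-2/5}\sqrt{\log p})$.

The difficulty of their proof lies in its first lemma. That lemma asserts that a kernel estimate $S(g)$ approximates the conditional covariance $\Sigma(g)$ at the same rate, simultaneously for all values $g$ of the confounder. It is justified by reference to Lemma~8 of Wang and Kolar \cite{WK}, who identify their uniform bound as the main technical difficulty in their own proof.

We show that the uniform bound can be dispensed with. Since JNE estimates an average over $g$, it is enough for $S(g)$ to approximate $\Sigma$ at some point $\gamma(g)$ that is close to $g$ \emph{on average}. We choose the point that makes the bias calculation trivial, namely the center of mass of the kernel window.

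Our contributions are the following.
\begin{itemize}
\item We prove the theorem using only Taylor's formula, the inequalities of Markov and Hoeffding, and elementary matrix algebra. No supremum over $g$ is controlled, and the denominator of the kernel estimator is never estimated.
\item We drop the sample size condition, the condition on the weakest edge, and the second error term of \cite[Theorem~1]{GKK}. No factor $\log n$ enters the rate, even when $p$ is fixed.
\item We close a gap in the original argument, whose first lemma fails at the endpoints of the support.
\end{itemize}

Sections~\ref{sec:model}--\ref{sec:est} describe the model, earlier work and the estimator. Section~\ref{sec:cons} states and proves the theorem. Section~\ref{sec:ex} gives examples that clarify the original statement; they are not used in the proof. Section~\ref{sec:concl} concludes. The supplements contain the proof of one deterministic lemma and the extension to a nonzero mean.

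\section{GRAPHICAL MODELING WITH A CONFOUNDER}
\label{sec:model}

We observe independent copies $(z^i,g^i)$, $i=1,\dots,n$, of a pair $(Z,G)\in\RR^p\times\RR$, where $n,p\ge2$. Given $G=g$, the vector $Z$ has mean $\mu(g)$ and covariance $\Sigma(g)$, with
\begin{equation}\label{eq:model}
\Omega(g):=\Sigma(g)^{-1}=\Omega^0+R(g).
\end{equation}
The target is $\Omega^0$, and $R(g)$ is the effect of the confounder.

We write $\mx{\cdot}$ for the largest absolute entry, $|\cdot|_1$ for the vector $\ell_1$ norm, and $e_j$ for the $j$th coordinate vector. The matrix norm $\op{B}=\max_j|Be_j|_1$ is submultiplicative, and
\begin{equation}\label{eq:holder}
\mx{BDF}\le\op{B^\top}\,\mx{D}\,\op{F}.
\end{equation}

\section{RELATED METHODS}
\label{sec:related}

JNE descends from the CLIME estimator of Cai, Liu and Luo \cite{CLL}. Lee and Liu \cite{LL} extended CLIME to finitely many precision matrices, each split into a common and an individual part. The algebra of our Lemma~\ref{lem:det} is the CLIME argument, averaged over observations as in \cite{GKK}. We add a clipping step that lets a few local errors exceed the target rate. Our closing use of Hoeffding's inequality also follows \cite{GKK}.

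Kernel estimates of a varying covariance matrix are studied in \cite{ZLW,WK}. Zhou, Lafferty and Wasserman \cite{ZLW} obtain the rate $n^{-1/3}$, up to logarithms, and remark that a local linear smoother would improve it to $n^{-2/5}$. Both works aim at $\Omega(g)$ for individual values of $g$, whereas we need only its mean.

Two of our devices come from elsewhere in statistics. M\"uller and Song \cite{MS} and Mammen and Marron \cite{MM} reduce the bias of a kernel smoother by shifting it toward the local center of mass of the design. We use a population version of that shift in the analysis only, leaving the estimator unchanged. Expressing the deviation of an estimator through the sign of its estimating equation is a classical step in M-estimation; see Huber \cite{Huber}.

\section{JOINT NONPARAMETRIC ESTIMATION}
\label{sec:est}

For a kernel $\psi$ and a bandwidth $h$, put $w_g(u)=\psi((u-g)/h)$ and
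\begin{equation}\label{eq:S}
S(g)=\frac{\sum_{k=1}^n w_g(g^k)\,z^k(z^k)^\top}{\sum_{k=1}^n w_g(g^k)},\qquad S^i=S(g^i),
\end{equation}
with the convention $0/0=0$. JNE is any solution $(\hat\Omega^0,\hat R^1,\dots,\hat R^n)$ of
\begin{equation}\label{eq:jne}
\min_{M,\{R^i\}}\ \op{M}+\avg\op{R^i}
\quad\text{subject to}\quad
\max_i\mx{S^i(M+R^i)-I}\le\lambda,\quad \sum_{i=1}^nR^i=0 .
\end{equation}
For computation, \cite{GKK} solve the corresponding problem for each column, with $|\cdot|_1$ in place of $\op{\cdot}$. Our proof applies to both versions. They then symmetrize as in \cite{CLL}, by keeping one of the entries $(j,k)$ and $(k,j)$. This cannot increase the elementwise error.

Formula \eqref{eq:S} estimates a second moment, so it presumes $\mu\equiv0$. For a general mean, it is to be replaced by the \emph{centered} version
\begin{equation}\label{eq:centered}
S(g)-m(g)m(g)^\top,\qquad m(g)=\frac{\sum_k w_g(g^k)z^k}{\sum_k w_g(g^k)} .
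\end{equation}

\section{CONSISTENT ESTIMATION}
\label{sec:cons}

\subsection{ASSUMPTIONS}

We list the assumptions of \cite{GKK}, omitting the parts that we do not use. On two points we follow \cite{WK}, whose distributional and kernel conditions \cite{GKK} adopt. The compact support of $G$ is an interval, rescaled to $[0,1]$. The bandwidth is of order $n^{-1/5}$, which is misprinted in \cite{GKK} as $O(1/n^5)$.

\begin{assumption}\label{a:first}
$G$ has a density $f\ge C_f>0$ on its support $[0,1]$, and $f'$ is $C_d$-Lipschitz there. Conditionally on $G$, the vector $Z$ is Gaussian.
\end{assumption}

\begin{assumption}
Model \eqref{eq:model} holds with $\EE\,\Omega(G)=\Omega^0$.
\end{assumption}

\begin{assumption}
For every $g$, the eigenvalues of $\Sigma(g)$ lie in $[\Lambda^{-1},\Lambda]$ and $\op{R(g)}\le C_R$. Also, $\op{\Omega^0}\le C_M$.
\end{assumption}

\begin{assumption}
$\psi$ is a symmetric probability density supported on $[-1,1]$ and bounded by $C_\psi$. The bandwidth satisfies $C_h^{-1}\le hn^{1/5}\le C_h$.
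\end{assumption}

\begin{assumption}\label{a:last}
The first two derivatives of the entries of $\Sigma(\cdot)$ and $\mu(\cdot)$ are bounded in absolute value by $C_\Sigma$ and $C_\mu$, respectively.
\end{assumption}

Put $K=C_M+C_R$. Then $\Lambda\ge1$ and
\begin{equation}\label{eq:K}
\Lambda^{-1}\le\op{\Omega(g)}\le\min\{K,\ p\Lambda\}.
\end{equation}
A density on $[0,1]$ has $|f'|\le2$ somewhere, so $|f'|\le 2+C_d$ and $f\le3+C_d$ everywhere. The letters $c,C$ denote positive constants that may change from line to line. They, and the constant $A$ below, depend only on $C_f,C_d,\Lambda,C_\psi,C_h,C_\Sigma,C_\mu$. In particular, they do not depend on $n,p,r$ or $K$.

\subsection{CONVERGENCE RATE OF $\hat\Omega^0$}

\begin{theorem}\label{thm}
Let Assumptions~\ref{a:first}--\ref{a:last} hold, and either let $\mu\equiv0$ or use the centered matrices \eqref{eq:centered}. There is a constant $A$ with the following property. If $r>0$,
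\[
\delta\ge A\sqrt{(r+1)\log p}\;n^{-2/5}\qquad\text{and}\qquad\lambda=(C_M+C_R)\,\delta,
\]
then, with probability at least $1-p^{-r}$, problem \eqref{eq:jne} has a solution and every solution satisfies
\[
\mx{\hat\Omega^0-\Omega^0}\le3\,(C_M+C_R)^2\,\delta .
\]
\end{theorem}

Theorem~1 of \cite{GKK} takes $\lambda=K\delta$ with $\delta=C_2^{-1}\sqrt{(r+1)\log p-\log C_1}\,n^{-2/5}$. Here $C_1,C_2$ are unspecified constants, which in the proof come from a concentration inequality. Its conclusion is that
\[
\mx{\hat\Omega^0-\Omega^0}\le3K^2\delta+\frac{C_M}{\sqrt2}\sqrt{(r+2)\log p+\log2}\;n^{-1/2}
\]
with probability greater than $1-2p^{-r}$. Theorem~\ref{thm} gives this with $C_1=1$ and $C_2=1/A$. More generally, it gives it whenever $C_1<p^{r+1}$ and $(AC_2)^2\le1-\log C_1/((r+1)\log p)$. The second term is not needed. Neither are the hypotheses in \cite{GKK} on the weakest edge and on the size of $n$ relative to the maximum degree.

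\subsection{PROOF}

We take $\mu\equiv0$ here; the supplements give the small change needed otherwise. Suppose also that $h\le1/2$, which will hold automatically in the only nontrivial case.

Define the mass and the center of mass of the window at $g\in[0,1]$ by
\[
q(g)=\EE\,w_g(G),\qquad\gamma(g)=\frac{\EE[G\,w_g(G)]}{q(g)} .
\]
One half of the window lies in $[0,1]$, so $q(g)\ge C_fh/2$. Clearly $\gamma(g)\in[0,1]$ and $|\gamma(g)-g|\le h$. For $g\in[h,1-h]$, the symmetry of $\psi$ gives the better bound
\[
|\gamma(g)-g|=\frac1{q(g)}\Big|\int(u-g)\,w_g(u)\,\{f(u)-f(g)\}\,du\Big|\le Ch^2 .
\]
The remaining values of $g$ have probability at most $Ch$, and therefore
\begin{equation}\label{eq:shift}
\EE|\gamma(G)-G|\le Ch^2 .
\end{equation}

Set $\Sigma^i=\Sigma(\gamma(g^i))$ and $\Omega^i=\Omega(\gamma(g^i))$. The first lemma compares a single $S^i$ with $\Sigma^i$.

\begin{lemma}\label{lem:tail}
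For every $i$ and $0\le t\le\Lambda$,
\[
\Pr\{\mx{S^i-\Sigma^i}>t\}\le Cp^2\exp(-cn^{4/5}t^2).
\]
\end{lemma}

\begin{proof}
Since $n^{4/5}h^4\le C_h^4$, the claim is trivial for $t\le4C_\Sigma h^2$ once $C$ is large. Let $t>4C_\Sigma h^2$ and condition on $g^i=g$. Fix an entry $(a,b)$ and a sign, and put
\[
Y=\pm\{Z_aZ_b-\Sigma_{ab}(\gamma(g))\},\qquad V=w_g(G)\,(Y-t).
\]
Let $V_k$ be the value of $V$ at $(z^k,g^k)$. The $V_k$ are independent, and for $k\ne i$ they are distributed as $V$. Clearing the denominator in \eqref{eq:S} shows that
\[
\pm(S^i_{ab}-\Sigma^i_{ab})>t\quad\Longrightarrow\quad\sum_kV_k\ge0 .
\]

Expand $\Sigma_{ab}(G)$ about $\gamma(g)$. The linear term contributes nothing to $\EE V$, because $\EE[w_g(G)(G-\gamma(g))]=0$. On the window $|G-\gamma(g)|\le2h$, so the remainder is at most $2C_\Sigma h^2\le t/2$ in absolute value. Hence $\EE V\le-q(g)t/2$.

Next, $|V|\le w_g(G)U$ with $U=(Z_a^2+Z_b^2)/2+2\Lambda$, and Gaussianity gives $\EE[e^{U/(4\Lambda)}\mid G]\le\sqrt{2e}$. For $0\le\theta\le1/(8\Lambda C_\psi)$ it follows that $\EE e^{\theta V_i}\le C$ and $\EE[V^2e^{\theta|V|}]\le Cq(g)$. Take $\theta$ to be a small constant multiple of $t$. By $e^x\le1+x+x^2e^{|x|}$,
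\[
\EE e^{\theta V}\le1-q(g)\,(\theta t/2-C\theta^2)\le e^{-cht^2}.
\]
Markov's inequality now gives $\Pr\{\sum_kV_k\ge0\}\le Ce^{-c(n-1)ht^2}$. Sum over the $2p^2$ choices of entry and sign, and use $(n-1)h\ge cn^{4/5}$.
\end{proof}

The second lemma is deterministic. It allows the local errors to exceed a level $\varepsilon$ slightly, and charges only for the average excess.

\begin{lemma}\label{lem:det}
Let $0<\varepsilon\le\lambda/(2K)$ and $x_i=(\mx{S^i-\Sigma^i}-\varepsilon)_+$. If $\max_ix_i\le\eta:=1/(2\Lambda p^2)$, then \eqref{eq:jne} has a solution, and every solution satisfies
\[
\Big|\hat\Omega^0-\avg\Omega^i\Big|_\infty\le2K\lambda+12K^2\varepsilon+2K^2\cdot\avg x_i .
\]
\end{lemma}

Its short proof is in the supplements. We now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm}]
If $\lambda\ge1$, then zero is the unique solution of \eqref{eq:jne}, and its error is at most $K\le K\lambda=K^2\delta$. So let $\lambda<1$, in which case $\delta<\Lambda$ by \eqref{eq:K}. Put $\varepsilon=\delta/16$. Since $A\sqrt{\log2}\,n^{-2/5}\le\delta<\Lambda$, a large enough $A$ ensures that $h\le1/2$, that $n^{-2/5}\le\varepsilon$, and, by \eqref{eq:shift}, that $C_\Sigma\,\EE|\gamma(G)-G|\le\varepsilon$.

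One third moment controls both the maximum and the average of the $x_i$. Put $y_i=\min\{x_i,1/2\}$. As $\varepsilon+1/2\le\Lambda$, Lemma~\ref{lem:tail} gives
\[
\EE y_i^3\le Cp^2\int_0^{1/2}s^2e^{-cn^{4/5}(\varepsilon^2+s^2)}\,ds\le Cp^2\,n^{-6/5}\,e^{-cn^{4/5}\varepsilon^2}.
\]
By Markov's inequality, $n^{-1}\sum_i y_i^3\le\eta^3n^{-6/5}$ except with probability $Cp^8e^{-cn^{4/5}\varepsilon^2}$. When this inequality holds, $\sum_iy_i^3\le\eta^3$. Thus every $y_i\le\eta<1/2$, and so $x_i=y_i$. Jensen's inequality then gives $n^{-1}\sum_i x_i\le\eta n^{-2/5}\le\varepsilon$. By Lemma~\ref{lem:det},
\begin{equation}\label{eq:one}
\Big|\hat\Omega^0-\avg\Omega^i\Big|_\infty\le2K\lambda+14K^2\varepsilon .
\end{equation}

The matrices $\Omega^i$ are i.i.d.\ with entries in $[-K,K]$. By Hoeffding's inequality \cite{Hoeffding}, an average of $n$ independent variables in $[-K,K]$ differs from its mean by more than $s$ with probability at most $2e^{-ns^2/(2K^2)}$. Since $K\ge\Lambda^{-1}$, we have, except with probability $2p^2e^{-n\varepsilon^2/(2\Lambda^2)}$,
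\begin{equation}\label{eq:two}
\Big|\avg\Omega^i-\EE\,\Omega(\gamma(G))\Big|_\infty\le K^2\varepsilon .
\end{equation}

Finally, $\Omega(u)-\Omega(v)=\Omega(u)\{\Sigma(v)-\Sigma(u)\}\Omega(v)$, so \eqref{eq:holder} and $\Omega^0=\EE\,\Omega(G)$ give
\begin{equation}\label{eq:three}
\mx{\EE\,\Omega(\gamma(G))-\Omega^0}\le K^2C_\Sigma\,\EE|\gamma(G)-G|\le K^2\varepsilon .
\end{equation}
The bounds \eqref{eq:one}--\eqref{eq:three} add up to $2K\lambda+16K^2\varepsilon=3K^2\delta$. The total failure probability is at most $Cp^{8-cA^2(r+1)}$. Since $p\ge2$, this is at most $p^{-r}$ once $cA^2\ge8+|\log_2C|$.
\end{proof}

The excesses $x_i$ serve only to avoid a factor $\log n$. If $p$ is at least a fixed power of $n$, and $A$ may depend on that power, a union bound in Lemma~\ref{lem:tail} makes them all zero.

\section{EXAMPLES}
\label{sec:ex}

\subsection{THE UNIFORM BOUND FAILS AT THE BOUNDARY}

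Fix $p$. Let $G$ be uniform on $[0,1]$, and take $\mu\equiv0$, $\Sigma(g)=(1+g)I$, $\psi(u)=\frac34(1-u^2)_+$ and $h=n^{-1/5}$. Then $\gamma(0)=3h/8$. The proof of Lemma~\ref{lem:tail}, run at the fixed point $g=0$ without conditioning, gives
\[
S(0)-\Sigma(0)=\tfrac38\,n^{-1/5}I+O_P(n^{-2/5}).
\]
So the bound $\sup_g\mx{S(g)-\Sigma(g)}=O_P(n^{-2/5})$ asserted by \cite[Lemma~1]{GKK} fails. The theorem survives because only a fraction $O(h)$ of the observations is affected, which is the content of \eqref{eq:shift}.

\subsection{READING THE ORIGINAL STATEMENT}

\emph{Bandwidth.} If $h=O(n^{-5})$, then with probability tending to one every window contains a single observation. Each $S^i$ then has rank at most one, and \eqref{eq:jne} is infeasible for $\lambda<1/2$. The printed exponent therefore cannot be the intended one.

\emph{Mean.} Let $Z\sim N(e_1,I)$ be independent of $G$, and use \eqref{eq:S} without centering. Our proof then applies with $I+e_1e_1^\top$ in place of $\Sigma$. It shows that $\hat\Omega^0_{11}$ estimates $1/2$, whereas $\Omega^0_{11}=1$. A nonzero mean thus requires centering.

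\emph{Constants.} The side conditions in \cite[Theorem~1]{GKK} allow $\Sigma\equiv I$, $p>n$ and $C_1=p^{r+1}$. Then $\lambda=0$ while every $S^i$ is singular, so \eqref{eq:jne} is infeasible. Hence $C_1,C_2$ must be suitably chosen, as they are in the original proof, and cannot be arbitrary numbers meeting those conditions.

\section{CONCLUSION}
\label{sec:concl}

The convergence rate of JNE follows from a pointwise tail bound, once each local covariance estimate is compared with the covariance at the center of mass of its window. The resulting proof is elementary, includes the boundary of the support, and requires no relation between $n$ and $p$. We have not addressed whether $n^{-2/5}\sqrt{\log p}$ is the best possible rate for estimating $\Omega^0$.

\appendix
\section*{Supplements}

\subsection*{Proof of Lemma~\ref{lem:det}}

Clip the entries of $S^i-\Sigma^i$ to $[-\varepsilon,\varepsilon]$ and call the result $E^i$. Then
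\[
S^i=\Sigma^i+L^i+E^i,\qquad\mx{E^i}\le\varepsilon,\qquad\mx{L^i}=x_i,
\]
where all the matrices are symmetric. By \eqref{eq:K}, $\op{\Omega^iL^i}\le p\Lambda\cdot p\eta=1/2$. Hence the symmetric matrix $\Theta^i=(\Sigma^i+L^i)^{-1}=(I+\Omega^iL^i)^{-1}\Omega^i$ exists, and
\begin{equation}\label{eq:theta}
\op{\Theta^i}\le2K,\qquad\mx{\Theta^i-\Omega^i}=\mx{\Theta^iL^i\Omega^i}\le2K^2x_i .
\end{equation}

Let $\bar\Theta=n^{-1}\sum_i\Theta^i$. Since $\mx{S^i\Theta^i-I}=\mx{E^i\Theta^i}\le2K\varepsilon\le\lambda$, the choice $M=\bar\Theta$, $R^i=\Theta^i-\bar\Theta$ is feasible. Its objective value is at most $2K+4K=6K$. The feasible set is closed and the objective is a norm, so a solution exists.

Given any solution, put $B^i=\hat\Omega^0+\hat R^i$. In either version of the program, optimality and the triangle inequality give $n^{-1}\sum_i|B^ie_j|_1\le6K$ for every $j$. The identity
\[
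B^i-\Theta^i=\Theta^i\{(S^iB^i-I)-E^iB^i\}
\]
yields $\mx{(B^i-\Theta^i)e_j}\le2K(\lambda+\varepsilon|B^ie_j|_1)$. Averaging over $i$ and using $\sum_i\hat R^i=0$, we obtain
\[
\mx{\hat\Omega^0-\bar\Theta}\le2K\lambda+12K^2\varepsilon .
\]
The lemma follows from this and \eqref{eq:theta}. \qed

\subsection*{Nonzero Mean}

Only Lemma~\ref{lem:tail} used $\mu\equiv0$, so it suffices to prove that lemma for the centered matrices \eqref{eq:centered}. Condition on $g^i=g$. These matrices do not change when a fixed vector is subtracted from all the $z^k$, so we may assume $\mu(\gamma(g))=0$. Then $\mx{\mu(u)}\le2C_\mu h$ for $u$ in the window, outside of which $V=0$. For such $u$,
\[
\big|\EE[Z_aZ_b\mid G=u]-\Sigma_{ab}(u)\big|\le4C_\mu^2h^2,\qquad\EE[e^{U/(8\Lambda)}\mid G=u]\le C .
\]
The proof of Lemma~\ref{lem:tail} therefore applies to the uncentered $S^i$, with the threshold $4C_\Sigma h^2$ replaced by $Ch^2$ and the range of $\theta$ halved. It also applies to $Y=\pm Z_a$, on expanding $\mu_a$ in place of $\Sigma_{ab}$, because $|Y-t|\le U$ still holds. Thus both $\mx{S^i-\Sigma^i}$ and $\mx{m(g)}$ satisfy the tail bound of Lemma~\ref{lem:tail}. If both are at most $t/(2\Lambda)\le1/2$, then
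\[
\mx{S^i-m(g)m(g)^\top-\Sigma^i}\le\frac t{2\Lambda}+\Big(\frac t{2\Lambda}\Big)^2\le t .
\]
This proves the lemma for \eqref{eq:centered}, with new constants $c$ and $C$. \qed

\end{document}
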